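# A Two-Term Recurrence for Counting Epistemic Situations in Modal Logics K45, KD45, and S5

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the counting theorem of Papai, Kautz, and Stefankovic: in single agent *K45*, *KD45*, and *S5*, the non-equivalent epistemic situations satisfying a depth one formula $F$ over a finite set of propositions $\Omega$ can be counted in time $2^{O(|F|+|\Omega|)}$. The proof rests on one observation. Giving the agent another possible world has the same effect as replacing every belief that this world refutes by *false*. This yields a two-term recurrence, and the counts for all three logics are read from the same table. We also deduce the same time bound for formulas with nested modal operators.

## 1. INTRODUCTION

Exact inference in a probabilistic logic is usually a counting problem. In modal Markov logic, introduced by Papai, Kautz, and Stefankovic [10], the objects to be counted are epistemic situations (pointed Kripke structures) up to equivalence. Their number is doubly exponential in the number of propositions. The main theorem of [10] says that, for a single agent and finitely many propositions, those satisfying a depth one formula can nevertheless be counted in singly exponential time.

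The proof in [10], which is the only earlier one we know, has three stages. An induction on the formula expands its characteristic function into a signed sum over conjunctions of a special form, while bounding their number and length. Inclusion-exclusion then eliminates the negated beliefs from each conjunction. Finally, closed forms, derived separately for each logic, reduce the remaining terms to propositional model counting.

We prove the same theorem without any of these stages. We go through the truth assignments one at a time, and decide for each whether the agent considers it possible. Leaving an assignment out does not change the formula, and putting it in turns some beliefs into *false*. Hence at most $2^{|F|}$ formulas arise from $F$, and their counts can be tabulated by additions, as in Pascal's triangle. The choice of logic affects only one final subtraction per table. This kind of dynamic programming is standard (see Sec. 5); our contribution is the observation that it suffices for the whole theorem.

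## 2. BACKGROUND

### 2.1 Markov Logic

A knowledge base is a list $KB=\{(w_1,F_1),\ldots,(w_k,F_k)\}$ of formulas with real weights. It gives each member $\sigma$ of a finite state space $\Sigma$ the probability

$$\Pr(\sigma)=\frac1Z\exp\Big(\sum_{i:\,\sigma\models F_i}w_i\Big),$$

where the normalizing constant $Z$ is called the partition function. In propositional Markov logic [4], $\Sigma$ is the set $\mathcal X$ of truth assignments to a finite set of propositions $\Omega$. In modal Markov logic [10], $\Sigma$ is one of the spaces described next.

### 2.2 Modal Logics K45, KD45 and S5

Formulas are built from $\Omega$, *true* and *false* using Boolean connectives and one modal operator $B$. We write $|F|$ for the number of symbols in $F$. A formula has *depth one* if no $B$ lies in the scope of another; this includes the propositional formulas.

An epistemic situation $(s,S,\pi,\mathcal K)$ consists of a set of states $S$, a state $s\in S$, a labeling $\pi:S\to\mathcal X$, and a relation $\mathcal K$ on $S$. The formula $BG$ holds at a state when $G$ holds at all its successors. The relation is transitive and Euclidean in *K45*. It is also serial in *KD45*, and also reflexive in *S5*. Situations are *equivalent* when they satisfy the same formulas.

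Like [10], we start from the standard description of the equivalence classes [5]. They are the pairs $(x,W)$, with real world $x\in\mathcal X$ and set of possible worlds $W\subseteq\mathcal X$, subject to

$$\textit{K45}:\ \text{no condition},\qquad \textit{KD45}:\ W\neq\emptyset,\qquad \textit{S5}:\ x\in W. \tag{1}$$

At a pair $(x,W)$, propositions take their values from $x$, and

$$(x,W)\models BG\quad\text{iff}\quad (y,W)\models G\ \text{ for all } y\in W. \tag{2}$$

(For completeness, here is the reason. If $\mathcal K$ is transitive and Euclidean, every successor of $s$ has the same successors as $s$. By induction on formulas, $s$ therefore satisfies the same formulas as $(\pi(s),W)$, where $W$ is the set of labels of its successors. Seriality and reflexivity give the conditions in (1). Conversely, each pair allowed by (1) is realized on the states $W\cup\{x\}$, each labeled by itself, with the relation $(W\cup\{x\})\times W$. Distinct pairs are separated by a proposition or by a formula $B\neg\chi_y$, where $\chi_y$ is the conjunction of literals describing $y$.)

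For a given logic, $N(F)$ denotes the number of pairs allowed by (1) that satisfy $F$.

## 3. INFERENCE

The following is Theorem 1 of [10]. Time is measured in bit operations.

THEOREM 1. *Let $F$ be a depth one formula over a finite set $\Omega$. For each of K45, KD45, and S5, the number $N(F)$ can be computed in time $2^{O(|F|+|\Omega|)}$.*

The proof uses a single operation on formulas.

DEFINITION 1. *For a depth one formula $G$ and $y\in\mathcal X$, let $G^y$ be the result of replacing by false every subformula $B\phi$ of $G$ such that $y\not\models\phi$.*

LEMMA 1. *For every depth one formula $G$, all $x,y\in\mathcal X$ and all $W\subseteq\mathcal X$,*

$$(x,W\cup\{y\})\models G\quad\text{iff}\quad(x,W)\models G^y.$$

PROOF. $G$ is a Boolean combination of propositions, whose values depend only on $x$, and formulas $B\phi$ with $\phi$ propositional. By (2), adding $y$ to $W$ leaves the value of $B\phi$ unchanged if $y\models\phi$, and makes it false otherwise. $\square$

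PROOF OF THEOREM 1. Let $\mathcal R$ be the set of formulas obtained from $F$ by replacing any selection of occurrences of subformulas $B\phi$ by *false*. Then $\mathcal R$ contains $F$, has at most $2^{|F|}$ members, none longer than $F$, and is closed under every map $G\mapsto G^y$.

Fix the real world $x$. Let $M=2^{|\Omega|}$, and list $\mathcal X$ as $y_1,\ldots,y_M$ with $y_M=x$. For $G\in\mathcal R$ and $0\le j\le M$, let

$$n_j(G)=\big|\{W\subseteq\{y_1,\ldots,y_j\}:(x,W)\models G\}\big|.$$

We obtain $n_0(G)\in\{0,1\}$ by evaluating $G$ at $x$ with every $B\phi$ true. For $j\geq1$, a set $W$ either omits $y_j$ or contains it, so Lemma 1 gives

$$n_j(G)=n_{j-1}(G)+n_{j-1}(G^{y_j}). \tag{3}$$

Fill in the table of these numbers for $j=1,\ldots,M$ using (3). By (1), *KD45* excludes the empty set, and *S5* excludes the sets that omit $y_M$. The number of situations with real world $x$ that satisfy $F$ is therefore

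$$\begin{array}{ll}
n_M(F)&\text{in }\textit{K45},\\
n_M(F)-n_0(F)&\text{in }\textit{KD45},\\
n_M(F)-n_{M-1}(F)&\text{in }\textit{S5}.
\end{array} \tag{4}$$

Summing over $x$ gives $N(F)$.

The $M$ tables have at most $M(M+1)2^{|F|}$ entries in total. Each entry is at most $2^M$, so it has at most $M+1$ bits. It is computed either by one evaluation, or by one substitution, two lookups and one addition. The total time is thus polynomial in $M$ and $2^{|F|}$, that is, $2^{O(|F|+|\Omega|)}$. $\square$

EXAMPLE 1. *Let $\Omega=\{p,q\}$ and $F=Bp\vee Bq$, and let $x$ make $p$ true and $q$ false. Up to equivalence, $\mathcal R$ consists of $F$, $Bp$, $Bq$ and false. By Table 1 and (4), this real world contributes $6$ situations in K45, $6-1=5$ in KD45, and $6-4=2$ in S5.*

| $j$ | $y_j$ (values of $p,q$) | $n_j(Bp\vee Bq)$ | $n_j(Bp)$ | $n_j(Bq)$ | $n_j(\mathit{false})$ |
|---|---|---|---|---|---|
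| 0 | | 1 | 1 | 1 | 0 |
| 1 | 0, 0 | 1 | 1 | 1 | 0 |
| 2 | 0, 1 | 2 | 1 | 2 | 0 |
| 3 | 1, 1 | 4 | 2 | 4 | 0 |
| 4 | 1, 0 | 6 | 4 | 4 | 0 |

Table 1: The recurrence (3) for Example 1

Probabilistic inference now follows by the same grouping of states as in [10].

COROLLARY 1. *Suppose that the formulas of $KB$ and a query $Q$ have depth one and total length $L$. In each of the three logics, $Z$ and $\Pr(Q)$ can be computed in time $2^{O(L+|\Omega|)}$, counting an arithmetic operation or exponentiation on reals as one step.*

PROOF. For $I\subseteq\{1,\ldots,k\}$, let $\Phi_I=\bigwedge_{i\in I}F_i\wedge\bigwedge_{i\notin I}\neg F_i$ and $w_I=\sum_{i\in I}w_i$. Each situation satisfies exactly one $\Phi_I$, so

$$Z=\sum_I N(\Phi_I)\,e^{w_I},\qquad \Pr(Q)=\frac1Z\sum_I N(\Phi_I\wedge Q)\,e^{w_I}.$$

Each sum has at most $2^L$ terms, and each term requires Theorem 1 for one formula of length $O(L)$. $\square$

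## 4. NESTED OPERATORS

The proof of the theorem of [10] is complete, but one further consequence is worth recording. Every formula in these logics has a depth one equivalent, although, as noted in [10], that equivalent may be much longer. For counting, the increase in length can be avoided.

COROLLARY 2. *Theorem 1 holds for single agent formulas $F$ of any depth.*

PROOF. List the occurrences of modal subformulas in $F$ as $B\psi_1,\ldots,B\psi_m$, with each occurrence after those it contains. For $t\in\{\mathit{true},\mathit{false}\}^m$, obtain propositional formulas $F[t]$ and $\psi_i[t]$ from $F$ and $\psi_i$ by replacing each of their outermost modal occurrences $B\psi_j$ by $t_j$. Let

$$D_t=F[t]\wedge\bigwedge_{i:\,t_i=\mathit{true}}B(\psi_i[t])\wedge\bigwedge_{i:\,t_i=\mathit{false}}\neg B(\psi_i[t]).$$

This formula has depth one. Its length is $O(|F|)$, because each symbol of $F$ is copied at most once.

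Fix $(x,W)$, and let $u_i$ be the truth value of $B\psi_i$ there. By (2), $B\psi_i$ has this same value at every $(y,W)$. If $t_j=u_j$ for all $j<i$, then $\psi_i[t]$ and $\psi_i$ agree at every $(y,W)$, so the conjunct of $D_t$ with index $i$ holds exactly when $t_i=u_i$. By induction on $i$, all the modal conjuncts hold exactly when $t=u$. Moreover, $F[u]$ agrees with $F$ at $(x,W)$. Hence $N(F)=\sum_tN(D_t)$, and we apply Theorem 1 to each of these $2^m\le2^{|F|}$ terms. $\square$

## 5. RELATED WORK

The model, Theorem 1, and the reduction in Corollary 1 are due to Papai, Kautz, and Stefankovic [10]. Their longer argument has benefits of its own. It can call a practical propositional model counter, whereas ours lists all truth assignments. It also provides the closed forms used in their study of the limit $|\Omega|\to\infty$, which we do not revisit.

Recurrences like (3) are well known. When $F=\bigwedge_i\neg B\phi_i$, the pair $(x,W)$ satisfies $F$ exactly when the sets $\{i:y\not\models\phi_i\}$, for $y\in W$, cover all the indices. In that case (3) is the counting version of the dynamic program for set cover of Fomin, Kratsch, and Woeginger [6]. In general, (3) branches on the Boolean variables "$y\in W$" and shares repeated residual formulas. This is the principle behind counting with ordered binary decision diagrams [3] and with formula caching [1]. In lifted first-order inference, Tóth and Kuželka [11] likewise update a table while adding one domain element at a time. The device in Corollary 2, guessing the values of the modal subformulas and then checking them, is familiar from autoepistemic logic [8].

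Compact representations of *S5* formulas are studied in [2, 9]. Ghosh and Schwarzentruber [7] count models of a modal logic with counting. Their models are graphs of a prescribed size or trees of a prescribed branching factor, and are not identified up to modal equivalence.

## 6. CONCLUSIONS AND FUTURE WORK

For single agent *K45*, *KD45*, and *S5* over finitely many propositions, singly exponential counting follows from one substitution rule and the recurrence (3). The argument relies on the agent's epistemic state being a set of truth assignments. With several agents this description fails, and the number of non-equivalent situations is infinite unless one restricts the language, for instance by bounding the modal depth. It would be interesting to see how far a similar recurrence reaches under such a restriction.
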